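\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\U}{\mathbf U}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\Nul}{\mathcal N}
\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Rates for the Refutable Confounding Strength\\ with Continuous-Valued Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensitivity analysis usually ends with a critical value: the largest strength $\Gamma$ of unobserved confounding at which the data still reject the absence of an effect. We determine how large this value can be with $n$ observations, over all valid tests. The null hypothesis is that no unit is affected, the continuous marginal sensitivity model is imposed at every dose, and the generalized propensity score is known. We first give a general characterization, up to constant factors in $\Gamma$ and $n$. When dose and outcome have a Gaussian copula with correlation $\rho\neq0$ given the covariates, the optimal value has exact order $(n/\sqrt{\log n})^{|\rho|}$, and we find the limiting optimal power. For bounded outcomes in this model, fitting a horizontal line between the sharp dose--response bounds reaches at most $n^{\rho^2+o(1)}$. More generally, suppose that the dose and outcome residuals are independent of the covariates. If their scatterplot has a regular limit shape, the exponent is a distance between that shape and the shape under independence. One scan statistic attains this exponent, and is also nearly optimal for every log-concave residual law. Covariate benchmarks for $\Gamma$ follow the same growth law. In a linear Gaussian model with a constant effect, comparing the two recovers the partial-$R^2$ bound on omitted variable bias.
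\end{abstract}

\section{INTRODUCTION}

Many causal questions concern an amount: the dose of a drug, the concentration of a pollutant, the length of a therapy. When the amount cannot be randomized, its effect is estimated by adjusting for recorded covariates, and the result is only as credible as the assumption that no confounder was missed. Since Cornfield et al.\ (1959), the usual response has been to ask how strong a missed confounder would need to be in order to produce the association by itself.

The sensitivity models of Rosenbaum (2002) and Tan (2006) measure this strength by a number $\Gamma\ge1$. Tan's model has a version for continuous doses, the \emph{Continuous Marginal Sensitivity Model} (CMSM) (Jesson et al., 2022). Sharp bounds on the dose--response curve under the CMSM are known (Bonvini et al., 2022; Frauen et al., 2023; Baitairian et al., 2024), and Dalal and Tchetgen Tchetgen (2025) treat dose-dependent variants.

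Baitairian et al.\ (2024) turn these bounds into a verdict in two steps. They raise $\Gamma$ until a horizontal line passes through their confidence intervals. They then compare this \emph{critical value} with \emph{informal benchmarks}, which are the most extreme changes in the dose density, over the sample, caused by omitting one observed covariate. In their air pollution study the critical value is $3$ and the benchmarks range from $3.36$ to $6.25$, so the analysis is inconclusive. They leave the estimation and interpretation of $\Gamma$ as an open problem.

This raises two questions. How large a critical value could \emph{any} valid method extract from $n$ observations? And how does it compare with a benchmark? The theory of \emph{design sensitivity} fixes $\Gamma$ and lets $n$ grow (Rosenbaum, 2004; Zhao, 2019). It has been extended to weighting (Huang et al., 2023) and to matched studies with continuous doses (Zhang et al., 2024; Heng et al., 2024). For binary treatments, however, Howard and Pimentel (2021) found that design sensitivity can be infinite, and Huang and Pimentel (2022) observed that the sample strength of a Gaussian confounder diverges with $n$. When both sides of the comparison diverge, the verdict depends on their rates. To our knowledge, the optimal rate has not been determined.

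We determine it for the hypothesis that no unit is affected, with the CMSM imposed at every dose and a known generalized propensity score. Suppose that dose and outcome have a Gaussian copula with correlation $\rho\ne0$ given the covariates. Then:
\begin{center}
\begin{tabular}{ll}
\hline
best critical value over all valid tests & $\asymp (n/\sqrt{\log n})^{|\rho|}$\\
best critical value from a horizontal line (bounded outcome) & $\le n^{\rho^2+o(1)}$\\
benchmark of a Gaussian covariate with partial correlation $\rho_0$ & $n^{|\rho_0|+o_P(1)}$\\
\hline
\end{tabular}
\end{center}
In this model the stable quantity is therefore $\log\Gamma/\log n$, and it is a correlation. Beyond the Gaussian case, we characterize the optimum up to constants for any law with a density. When the residuals are independent of the covariates and have a regular limit shape, we give a geometric formula for the exponent and a single procedure that attains it. We also give a finite-sample form of Cornfield's inequality that needs no bound on the confounding. It bounds from below the benchmark that the hidden confounder would have received, had it been recorded.

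Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:main} contains the optimality results, and one result with an unknown propensity score. Section~\ref{sec:practice} treats the horizontal line and benchmarking. All remaining proofs are in the appendix.

\section{PROBLEM SETTING AND NOTATIONS}\label{sec:setting}

\subsection{Notations and Assumptions}

We observe $n\ge3$ independent copies of $(\X,T,Y)\sim P$, where $\X$ is a vector of covariates, $T$ is a real dose and $Y=Y(T)$ is a real outcome. The \emph{Generalized Propensity Score} (GPS) $f(t\mid\x)$ is the density of $T$ given $\X=\x$. It is positive on the dose range, and it is known except in Section~\ref{sec:estimated}.

Let $\Pi$ be the law with the same $(\X,T)$ and $(\X,Y)$ marginals as $P$ under which $T$ and $Y$ are independent given $\X$. Throughout, we assume that the ratio
\[
r=\frac{dP}{d\Pi}=\frac{f(T\mid \X,Y)}{f(T\mid\X)}
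\]
exists. Several results also use the following structure.

\begin{assumption}[Residual scores]\label{ass:res}
There are real scores $V=v(\X,T)$ and $W=w(\X,Y)$, strictly increasing in $T$ and in $Y$ respectively, whose joint law given $\X=\x$ has a density $p$ that does not depend on $\x$.
\end{assumption}

Typical scores are regression residuals and conditional ranks. We speak of the \emph{Gaussian model} when $p$ is a centered bivariate normal density with correlation $\rho$, where $0<|\rho|<1$. This restricts only the conditional copula, so $T$ and $Y$ may be bounded.

\subsection{Sensitivity Model and Refutable Strength}

Let $\U$ be an unobserved confounder such that each $Y(t)$ is independent of $T$ given $(\X,\U)$. Assume that $T$ has a density given $(\X,\U)$, and put
\[
R(t)=\frac{f(t\mid\X,\U)}{f(t\mid\X)}.
\]

\begin{definition}
The CMSM holds with parameter $\Gamma$ if, almost surely, $\Gamma^{-1}\le R(t)\le\Gamma$ for almost every dose $t$. The treatment has \emph{no effect} if $Y(t)=Y$ for all $t$. We write $\Nul(\Gamma)$ for the set of observed laws with GPS $f$ that are compatible with both statements.
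\end{definition}

A law with GPS $f$ belongs to $\Nul(\Gamma)$ if and only if its own ratio $r$ lies in $[\Gamma^{-1},\Gamma]$. Indeed, with no effect, $r$ is an average of $R$ over $\U$ given $(\X,Y)$. For the converse, take $\U=Y$.

\begin{definition}
Fix $\alpha\in(0,1/4]$. A possibly randomized test is \emph{valid at $\Gamma$} if it rejects with probability at most $\alpha$ under every law in $\Nul(\Gamma)$. Let $\Pow_n(\Gamma)$ be the supremum of the power at $P$ over such tests. The \emph{refutable strength} is
\[
\Gamma_n^\star=\sup\{\Gamma\ge1:\ \Pow_n(\Gamma)\ge1/2\},
\]
with $\Gamma_n^\star=1$ if the set is empty.
\end{definition}

The tests may be designed with full knowledge of $P$. Upper bounds on $\Gamma_n^\star$ therefore apply to every valid sensitivity analysis.

\section{BOUNDS FOR THE REFUTABLE STRENGTH}\label{sec:main}

\subsection{A General Characterization}

The amount by which $P$ violates the null hypothesis is measured by
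\[
\Delta(\Gamma)=\int\bigl\{(r-\Gamma)_++(\Gamma^{-1}-r)_+\bigr\}\,d\Pi .
\]

\begin{theorem}\label{thm:general}
For every $P$, $n$ and $\Gamma\ge1$, the following hold.
\begin{enumerate}
\item[(a)] There is $Q\in\Nul(6\Gamma)$, with the same $(\X,T)$ and $(\X,Y)$ marginals as $P$, such that $\mathrm{TV}(P,Q)\le3\Delta(\Gamma)$. Hence $\Pow_n(6\Gamma)\le\alpha+3n\Delta(\Gamma)$.
\item[(b)] If $\Gamma\ge8$ and $n\Delta(\Gamma)\ge22\log(2/\alpha)$, then $\Pow_n(\Gamma/8)\ge1-\alpha$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}, and it applies unchanged to vectors of doses. Up to constant factors in $\Gamma$ and $n$, the refutable strength solves $n\Delta(\Gamma)=1$. The logarithm of this solution is a two-sided relative of approximate max-information (Dwork et al., 2015). Truncations that preserve one marginal appear in Anshu et al.\ (2020). Part (a) preserves both and also enforces a lower bound.

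\subsection{A Lower Confidence Bound for the Confounding Strength}

The test in Theorem~\ref{thm:general}(b) depends on $P$. We now define one that needs only the GPS and a pair of scores $v,w$. Let $\mathcal A$ be the class of intersections of at most seven open or closed half-planes. For $A\in\mathcal A$, let
\[
N(A)=\sum_{i=1}^n\one_A(V_i,W_i),\qquad
M(A)=\sum_{i=1}^n\int\one_A\bigl(v(\X_i,t),W_i\bigr)f(t\mid\X_i)\,dt .
\]
These are the observed count in $A$ and the count expected if the doses were redrawn from the GPS. With $u_n=45\log(2n)$ and $0/0=0$, define
\[
\hat\Gamma^+=\sup_{A\in\mathcal A}\frac{(N(A)-u_n)_+}{4M(A)},\qquad
\hat\Gamma^-=\sup_{A\in\mathcal A}\frac{M(A)}{4(N(A)+u_n)},\qquad
\hat\Gamma=\max(1,\hat\Gamma^+,\hat\Gamma^-).
\]
Write $R_i=f(T_i\mid\X_i,\U_i)/f(T_i\mid\X_i)$ for the ratio of unit $i$ at the dose it received.

\begin{theorem}\label{thm:valid}
Suppose that the treatment has no effect, and let $v,w$ be any fixed measurable scores. With probability at least $1-1/(2n)$,
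\begin{equation}\label{eq:cornfield}
\max_{i\le n}R_i\ \ge\ \hat\Gamma^+ .
\end{equation}
If the CMSM also holds with parameter $\Gamma$, then $\hat\Gamma\le\Gamma$ with at least the same probability.
\end{theorem}

Inequality~\eqref{eq:cornfield} holds even when $R$ is unbounded, as it is for a Gaussian confounder. The next result shows that, for log-concave laws, not knowing $P$ costs at most a constant factor in $\Gamma$ and a polylogarithmic factor in sample size.

\begin{theorem}\label{thm:logconcave}
There is a universal constant $C$ with the following property. Let Assumption~\ref{ass:res} hold with $p$ log-concave, and compute $\hat\Gamma$ from its scores. If $\Pow_m(\Gamma)\ge1/2$ and $n\ge Cm\log^4n$, then for every $\varepsilon\in(0,1)$,
\[
P\bigl(\hat\Gamma\ge\varepsilon\Gamma/C\bigr)\ge1-\varepsilon-1/n .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:valid} and~\ref{app:logconcave}. Howard and Pimentel (2021) use a related scan over tail regions in matched pairs.

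\subsection{The Growth Exponent}

Transform $V$ and $W$ monotonically into standard Laplace variables $Z_1$ and $Z_2$. Let $q$ be the density of $Z=(Z_1,Z_2)$, and write $\|z\|=|z_1|+|z_2|$.

\begin{assumption}[Regular limit shape]\label{ass:shape}
As $s\to\infty$, $-s^{-1}\log q(sz)$ converges, uniformly on compact subsets of $\R^2$, to a finite continuous function $g(z)$.
\end{assumption}

Conditions of this type are standard in multivariate extreme value theory, where $\{g\le1\}$ is the limit of the scatterplot of $Z/\log n$ (Nolde and Wadsworth, 2022). Under independence this set is the diamond $\{\|z\|\le1\}$. The largest radial distance between the two boundaries is
\[
\kappa=\max_{z:\,g(z)=1}\bigl|\,\|z\|-1\,\bigr|\ \in[0,1].
\]

\begin{theorem}\label{thm:shape}
Under Assumptions~\ref{ass:res} and~\ref{ass:shape}, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] $\Gamma_n^\star=n^{\kappa+o(1)}$.
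\item[(b)] $\hat\Gamma=n^{\kappa+o_P(1)}$, even if only axis-parallel rectangles are scanned. The same holds for $\hat\Gamma^+$ if the maximum defining $\kappa$ is attained at a point with $\|z\|>1$.
\item[(c)] $\max_{i\le n}\max(r_i,1/r_i)=n^{\kappa+o_P(1)}$, where $r_i=r(\X_i,T_i,Y_i)$.
\item[(d)] Let $0<\lambda<1$. If tests must remain valid when up to $n^\lambda$ of the outcomes are altered arbitrarily, the refutable strength is $n^{(1-\lambda)\kappa+o(1)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:shape}. By (d), polynomial growth does not rest on a handful of units. It survives, for example, $\sqrt n$ outcomes that are affected by the treatment or wrongly recorded.

\paragraph{The Gaussian model.} Put $\zeta_j=\sgn(z_j)\sqrt{|z_j|}$. The standard normal score matching the Laplace value $sz_j$ is $\sqrt{2s}\,(\zeta_j+o(1))$, uniformly on compact sets. Assumption~\ref{ass:shape} therefore holds with
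\[
g(z)=\frac{\zeta_1^2+\zeta_2^2-2\rho\,\zeta_1\zeta_2}{1-\rho^2}.
\]
On $\{g=1\}$, the quantity $\|z\|=\zeta_1^2+\zeta_2^2$ ranges over $[1-|\rho|,1+|\rho|]$. Hence $\kappa=|\rho|$, and it is attained at a point with $\|z\|>1$. The same calculation underlies the Gaussian tail coefficient $(1+\rho)/2$ of Ledford and Tawn (1996).

\subsection{Exact Optimal Power in the Gaussian Model}

In the Gaussian model we can remove the $o(1)$ and identify the optimal power. Let
\[
\ell=\sgn(\log r)\,\bigl(|\log r|-\log\Gamma\bigr)_+,\qquad S=\sum_{i=1}^n\ell(\X_i,T_i,Y_i).
\]
For each unit, define a measure on $\R\setminus\{0\}$ by
\[
m_i(J)=\int\one_J\bigl(\ell(\X_i,t,Y_i)\bigr)\,\Gamma^{\sgn \ell(\X_i,t,Y_i)}f(t\mid\X_i)\,dt,
\]
and write $|m_i|$ for its total mass. The \emph{clipped test} does not reject if some $|m_i|>1$. Otherwise, let $S^*$ be a sum of independent variables with laws $m_i+(1-|m_i|)\delta_0$, and let $\upsilon$ be uniform on $[0,1]$. The test rejects if
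\[
\Pr\nolimits^*(S^*>S)+\upsilon\Pr\nolimits^*(S^*=S)\le\alpha,
\]
where $\Pr^*$ holds the data fixed. The statistic comes from robust testing (Huber, 1965; Kassam, 1981), and calibration by a dominating sum follows Rosenbaum (2002).

\begin{theorem}\label{thm:gauss}
The clipped test is valid at $\Gamma$ for every $n$. In the Gaussian model, fix $c>0$ and set
\[
\Gamma_n=c\left(\frac{n}{\sqrt{2\pi\log n}}\right)^{|\rho|}.
\]
Define two finite measures on $\R$ by
\[
\nu_1(ds)=\frac{c^{-1/|\rho|}}{|\rho|}\,(1-\rho^2)^{-\sgn(s)/(2|\rho|)}\,e^{-|s|/|\rho|}\,ds,
\qquad \nu_0(ds)=e^{-s}\,\nu_1(ds).
\]
Let $\Pow_\infty(c)$ be the power of the level-$\alpha$ Neyman--Pearson test of a Poisson process with intensity $\nu_0$ against one with intensity $\nu_1$. Then $\Pow_n(\Gamma_n)\to\Pow_\infty(c)$, and the clipped test attains this limit. In particular, $\Gamma_n^\star\asymp(n/\sqrt{\log n})^{|\rho|}$.
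\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The power statement uses the true $r$ to build the statistic. Validity holds with any fixed positive function in its place.

\subsection{Estimated Residuals and Unknown Propensity Score}\label{sec:estimated}

The exponent $|\rho|$ can be reached without estimating a conditional density. Let $(\hat V_i,\hat W_i)$ be estimated scores, possibly computed from the same data, and let $\hat N$ be their counting measure. For a chosen tolerance $\delta_n\ge0$, let $\mathcal E$ be the event that $|\hat V_i-V_i|\le\delta_n$ and $|\hat W_i-W_i|\le\delta_n$ for all $i$. For an interval $I$, let $I^+$ and $I^-$ be $I$ enlarged and shrunk by $\delta_n$ at each end. Define
\[
\tilde\Gamma=\sup_{I,J}\ \frac{n\,\bigl(\hat N(I^-\times J^-)-u_n\bigr)_+}{16\,\bigl(\hat N(I^+\times\R)+u_n\bigr)\,\hat N(\R\times J^+)} .
\]

\begin{proposition}\label{prop:estimated}
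(a) Suppose that the treatment has no effect and that $V$ is independent of $\X$, with unknown law. Then $\max_iR_i\ge\tilde\Gamma$ with probability at least $1-1/n-\Pr(\mathcal E^c)$.

(b) In the Gaussian model, if $\delta_n=o(\sqrt{\log n})$ and $P(\mathcal E)\to1$, then $\tilde\Gamma=n^{|\rho|+o_P(1)}$.
\end{proposition}

The proof is in Appendix~\ref{app:estimated}. For Gaussian regression residuals, a known bound on the errors of the two fitted regressions is thus enough. No rate of convergence is needed.

\section{COMPARISON WITH CURRENT PRACTICE}\label{sec:practice}

\subsection{The Horizontal Line}

The sharp bounds of Baitairian et al.\ (2024) on $\E[Y(t)]$ are $\theta_\Gamma^\pm(t)=\E[\theta^\pm_\Gamma(t,\X)]$. Here $\theta^-_\Gamma(t,\x)$ and $\theta^+_\Gamma(t,\x)$ are the infimum and supremum of $\E[\omega Y\mid \X=\x,T=t]$ over weights $\omega\in[\Gamma^{-1},\Gamma]$ with conditional mean one.

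Consider the Gaussian model with a bounded outcome $Y=\eta(\X)+h(W)$, where $\eta$ is known and bounded and $h:\R\to(0,1)$ is strictly increasing. Let $\mathcal L(\Gamma)$ be the set of laws with GPS $f$ and $Y-\eta(\X)\in[0,1]$ for which some constant lies in $[\theta_\Gamma^-(t),\theta_\Gamma^+(t)]$ for almost all $t$. Rejecting when no horizontal line fits in a valid simultaneous confidence band is one test of $\mathcal L(\Gamma)$. Define $\Gamma_n^{\mathrm{line}}$ like $\Gamma_n^\star$, with $\mathcal L(\Gamma)$ in place of $\Nul(\Gamma)$.

\begin{theorem}\label{thm:line}
In this model, $\Gamma_n^{\mathrm{line}}\le n^{\rho^2+o(1)}$. If there are no covariates, then $\Gamma_n^{\mathrm{line}}=n^{\rho^2+o(1)}$. If, in addition, the line only has to fit between two fixed interior quantiles of the dose, then $\Gamma_n^{\mathrm{line}}$ is bounded in $n$.
\end{theorem}

The proof is in Appendix~\ref{app:line}. For $\rho=0.3$ the exponent falls from $0.3$ to $0.09$, and no better estimator of the bounds can close the gap. The reason is that a flat average curve also allows effects that help some units and harm others. Rejecting it is a stronger conclusion, and it is harder to reach.

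\subsection{Informal Benchmarking}

The benchmark of a covariate $X^{(j)}$ is the largest value over the sample of $f(T_i\mid\X_i)/f(T_i\mid\X_i^{(-j)})$ and of its inverse. We consider it with the true densities, whereas Baitairian et al.\ (2024) use estimated and clipped ones. It is the statistic of Theorem~\ref{thm:shape}(c), with $X^{(j)}$ in the role of the outcome. In particular, if $(\X,T)$ is jointly normal, the benchmark is $n^{|\rho_0|+o_P(1)}$, where $\rho_0$ is the partial correlation of $X^{(j)}$ and $T$.

In the Gaussian model, $\hat\Gamma^+$ therefore exceeds this benchmark with probability tending to one when $|\rho|>|\rho_0|$. The horizontal line needs $\rho^2\ge|\rho_0|$. By~\eqref{eq:cornfield}, the first comparison is between like quantities, because both sides refer to ratios realized in the same $n$ units.

Inverting the test gives a statement about effect size. Let $B_n$ be a benchmark, let $\hat\Gamma_\beta^+$ be computed from the outcome $Y-\beta T$, and put $\mathcal C_n=\{\beta:\hat\Gamma_\beta^+\le B_n\}$. Suppose that the effect is constant, so that $Y(t)-\beta t$ does not depend on $t$. By Theorem~\ref{thm:valid}, the probability that $\max_iR_i\le B_n$ and yet $\beta\notin\mathcal C_n$ is at most $1/(2n)$.

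\begin{corollary}\label{cor:ovb}
Let the observed law satisfy $T=\mu(\X)+V$ and $Y=bT+\eta(\X)+\xi$, where $V\sim N(0,\sigma_V^2)$, $\xi\sim N(0,\sigma_\xi^2)$ and $\X$ are independent and both variances are positive. Use the scores $V$ and $W_\beta=Y-\beta T-\E[Y-\beta T\mid\X]$. Suppose that $B_n=n^{|\rho_0|+o_P(1)}$ with $0<|\rho_0|<1$. Then $P(\beta\in\mathcal C_n)\to1$ if
\[
|\beta-b|<\frac{\sigma_\xi}{\sigma_V}\sqrt{\frac{\rho_0^2}{1-\rho_0^2}},
\]
and $P(\beta\in\mathcal C_n)\to0$ if the strict reverse inequality holds.
\end{corollary}

The proof is in Appendix~\ref{app:ovb}. The right-hand side is the omitted variable bias bound of Cinelli and Hazlett (2020) for a confounder with partial $R^2$ equal to $\rho_0^2$ for the dose and unrestricted for the outcome. In this model, the density-ratio and $R^2$ approaches to sensitivity analysis thus agree in the limit.

\section{CONCLUSION AND PERSPECTIVES}

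With a continuous dose and outcome, the confounding strength that a study can refute may grow as a power of its size. We identified this power under a regular limit shape, attained it with one statistic, and found the exact optimal power in the Gaussian model. Benchmarks grow by the same law. A large critical value is therefore not evidence by itself, and should be read against benchmarks from the same sample.

The results concern the hypothesis that no unit is affected, or that few are. They draw on the tails of the data, so they use the sensitivity model at extreme doses, and trimming can remove the relevant observations. The constants in $\hat\Gamma$ are conservative, and we have not studied its numerical performance or reanalyzed the air pollution data. Exact optimal power outside the Gaussian model, and adaptive procedures without Assumption~\ref{ass:res}, are left open.

\subsubsection*{References}
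{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anshu, A., Berta, M., Jain, R. and Tomamichel, M. (2020). Partially smoothed information measures. \emph{IEEE Trans. Inform. Theory} 66.

Baitairian, J.-B., Sebastien, B., Jreich, R., Katsahian, S. and Guilloux, A. (2024). Sharp bounds for continuous-valued treatment effects with unobserved confounders. arXiv:2411.02231.

B\'ar\'any, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35.

Bonvini, M., Kennedy, E., Ventura, V. and Wasserman, L. (2022). Sensitivity analysis for marginal structural models. arXiv:2210.04681.

Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. \emph{J. R. Stat. Soc. B} 82.

Cornfield, J. et al. (1959). Smoking and lung cancer: recent evidence and a discussion of some questions. \emph{J. Natl. Cancer Inst.} 22.

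Dalal, A. and Tchetgen Tchetgen, E. J. (2025). Partial identification of causal effects for endogenous continuous treatments. arXiv:2508.13946.

Dwork, C. et al. (2015). Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS} 28.

Frauen, D., Melnychuk, V. and Feuerriegel, S. (2023). Sharp bounds for generalized causal sensitivity analysis. \emph{NeurIPS} 36.

Heng, S., Chiu, E. K. and Kang, H. (2024). Towards robust matched observational studies with general treatment types: consistency, efficiency, and adaptivity. arXiv:2403.14152.

Howard, S. R. and Pimentel, S. D. (2021). The uniform general signed rank test and its design sensitivity. \emph{Biometrika} 108.

Huang, M. and Pimentel, S. D. (2022). Variance-based sensitivity analysis for weighting estimators results in more informative bounds. arXiv:2208.01691.

Huang, M., Soriano, D. and Pimentel, S. D. (2023). Design sensitivity and its implications for weighted observational studies. arXiv:2307.00093.

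Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36.

Huffmann, J. E. W. and Mittelbach, M. (2022). On the distribution of the information density of Gaussian random vectors. \emph{Entropy} 24.

Jesson, A. et al. (2022). Scalable sensitivity and uncertainty analyses for causal-effect estimates of continuous-valued interventions. \emph{NeurIPS} 35.

Kassam, S. A. (1981). Robust hypothesis testing for bounded classes of probability densities. \emph{IEEE Trans. Inform. Theory} 27.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} 10.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika} 83.

Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. \emph{Adv. Appl. Probab.} 54.

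Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.

Rosenbaum, P. R. (2002). \emph{Observational Studies}. Springer.

Rosenbaum, P. R. (2004). Design sensitivity in observational studies. \emph{Biometrika} 91.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{J. Amer. Statist. Assoc.} 101.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16.

Zhang, J., Small, D. S. and Heng, S. (2024). Sensitivity analysis for matched observational studies with continuous exposures and binary outcomes. \emph{Biometrika} 111.

Zhao, Q. (2019). On sensitivity value of pair-matched observational studies. \emph{J. Amer. Statist. Assoc.} 114.
\par}

\appendix
\section{AUXILIARY RESULTS AND PROOFS}

\subsection{Auxiliary Results}

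We use two classical facts. First, if $N$ is a sum of independent $[0,1]$-valued variables, Chernoff's bounds give
\begin{equation}\label{eq:chernoff}
\Pr(N\le\mu/2)\le e^{-\mu/8}\ \text{ if }\E N\ge\mu,\qquad
\Pr(N\ge2\mu)\le e^{-\mu/3}\ \text{ if }\E N\le\mu .
\end{equation}
Second, let $\mathrm{CP}(\nu)$ be the law of the sum of the points of a Poisson process with finite intensity $\nu$. A sum of independent variables with laws $m_i+(1-|m_i|)\delta_0$ is within total variation distance $\sum_i|m_i|^2$ of $\mathrm{CP}(\sum_im_i)$ (Le Cam, 1960).

The next lemma is a ratio form of the symmetrization argument of Vapnik and Chervonenkis (1971). We apply it only to finite-dimensional families of sets, for which the events involved are universally measurable.

\begin{lemma}\label{lem:vc}
Consider $n$ independent random points, and a class of sets with at most $(2n)^{16}$ distinct traces on any $2n$ points. Let $N(A)$ be the number of points in $A$, and let $\mu(A)=\E N(A)$. With probability at least $1-1/(2n)$, every $A$ in the class satisfies
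\[
N(A)\le4\mu(A)+u_n\qquad\text{and}\qquad\mu(A)\le4(N(A)+u_n).
\]
\end{lemma}

\begin{proof}
Let $N'$ count an independent copy of the points. Suppose that $A$ violates the first inequality. By Markov's inequality, $N'(A)\le2\mu(A)$ with probability at least $1/2$, and then $N(A)-2N'(A)>u_n$. Suppose that $A$ violates the second. Then $\mu(A)\ge8$, so $N'(A)\ge\mu(A)/2$ with probability at least $1/2$, and then $N'(A)-2N(A)>u_n$. By symmetry, the failure probability is at most $4\Pr\{\exists A:N(A)-2N'(A)>u_n\}$.

Condition on the $2n$ points and swap each point with its copy at random. For a fixed trace, a pair contributes to $N-2N'$ either $0$, or $-1$, or one of $1$ and $-2$ with equal probability. Since $(e^{0.4}+e^{-0.8})/2<1$, we have $\E e^{0.4(N-2N')}\le1$. The failure probability is thus at most $4(2n)^{16}e^{-0.4u_n}=n^{-2}$.
\end{proof}

Below, $P(A)$ and $\Pi(A)$ denote probabilities of the event $(V,W)\in A$. Note that $\E N(A)=nP(A)$ and $\E M(A)=n\Pi(A)$.

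\begin{lemma}\label{lem:detect}
Let $\Gamma\ge1$ and $\varepsilon\in(0,1)$. Suppose that a fixed $A\in\mathcal A$ satisfies one of
\begin{enumerate}
\item[(i)] $P(A)\ge\Gamma\,\Pi(A)$ and $nP(A)\ge4u_n$;
\item[(ii)] $P(A)\le\Pi(A)/\Gamma$ and $n\Pi(A)/\Gamma\ge4u_n$.
\end{enumerate}
Consider the term for $A$ in the definition of $\hat\Gamma^+$ in case (i), and of $\hat\Gamma^-$ in case (ii). With probability at least $1-\varepsilon-1/n$, this term is at least $\varepsilon\Gamma/16$.
\end{lemma}

\begin{proof}
In case (i), put $\mu=nP(A)$. By~\eqref{eq:chernoff} and Markov's inequality, $N(A)\ge\mu/2$ and $M(A)\le\mu/(\varepsilon\Gamma)$ except with probability $e^{-\mu/8}+\varepsilon$. In case (ii), put $\mu=n\Pi(A)/\Gamma$. In the same way, $M(A)\ge\Gamma\mu/2$ and $N(A)\le\mu/\varepsilon$ except with that probability. Substitute these bounds, and use $u_n\le\mu/4$ and $e^{-\mu/8}\le1/n$.
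\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\emph{Part (a).} We work conditionally on $\X=\x$, and all integrals are taken against the product of the conditional laws of $T$ and $Y$. Every row integral (over $y$) and column integral (over $t$) of $r$ equals one.

Let $e_+=(r-\Gamma)_+$, $e_-=(\Gamma^{-1}-r)_+$ and $\Delta_\x=\int(e_++e_-)$. The function $\bar r=r-e_++e_-$ is $r$ clipped to $[\Gamma^{-1},\Gamma]$. We repair its marginals in two steps.

Let $a(t)$ and $b(y)$ be the row and column integrals of $e_-$. Both lie in $[0,\Gamma^{-1}]$. The row and column integrals of $\bar r$ are at most $1+a(t)$ and $1+b(y)$. Hence
\[
s=\frac{\bar r}{1+a(t)+b(y)}
\]
has row and column integrals at most one. Also $(\Gamma+2)^{-1}\le s\le\Gamma$ and
\[
\int(\bar r-s)\le\int\frac{\bar r\,a}{1+a}+\int\frac{\bar r\,b}{1+b}\le2\int e_- .
\]
It follows that $\delta=1-\int s$ satisfies $0\le\delta\le\min(1,\Delta_\x)$.

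Let $a'(t)$ and $b'(y)$ be one minus the row and column integrals of $s$. Each takes values in $[0,1]$ and has integral $\delta$. Therefore
\[
r'=\frac{s+a'(t)+b'(y)}{1+\delta}
\]
has all row and column integrals equal to one, and $(2\Gamma+4)^{-1}\le r'\le\Gamma+2$. The construction is measurable in $\x$. So $Q=r'\cdot\Pi$ has the required marginals and belongs to $\Nul(6\Gamma)$.

Finally, $r-r'\le e_++(\bar r-s)+\delta s$, which gives $\int(r-r')_+\le3\Delta_\x$. Average over $\x$ and use $\mathrm{TV}(P^n,Q^n)\le n\,\mathrm{TV}(P,Q)$.

\emph{Part (b).} For a fixed set $A$ of triples $(\x,t,y)$, let $N$ count the observations in $A$. Let $M=\sum_iM_i$, where $M_i=\int\one_A(\X_i,t,Y_i)f(t\mid\X_i)\,dt$. Put $\Gamma_0=\Gamma/8$. Under a law in $\Nul(\Gamma_0)$, given the covariates and outcomes, the units fall in $A$ independently with probabilities in $[M_i/\Gamma_0,\Gamma_0M_i]$. Hence
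\[
E_+=2^Ne^{-\Gamma_0M}\qquad\text{and}\qquad E_-=2^{-N}e^{M/(2\Gamma_0)}
\]
have mean at most one. Rejecting when a prespecified one of them reaches $1/\alpha$ is a valid test.

Suppose that $\int e_+\,d\Pi\ge\Delta(\Gamma)/2$. Take $A=\{r>\Gamma\}$ and $\mu=nP(A)\ge11\log(2/\alpha)$. Under $P$ we have $\Gamma M_i\le P(A\mid\X_i,Y_i)\le1$, so $\E[\Gamma M]\le\mu$. By~\eqref{eq:chernoff}, $N\ge\mu/2$ and $\Gamma M\le2\mu$ except with probability $2e^{-\mu/8}\le\alpha$. On that event,
\[
\log E_+\ge\mu\bigl(\tfrac12\log2-\tfrac14\bigr)\ge\mu/11\ge\log(1/\alpha).
\]
Otherwise, take $A=\{r<\Gamma^{-1}\}$ and $\mu=n\Pi(A)/\Gamma\ge11\log(2/\alpha)$. Now $\E N\le\mu$ and $\E M=\Gamma\mu$. Except with probability $\alpha$, we have $N\le2\mu$ and $M\ge\Gamma\mu/2$. On that event, $\log E_-\ge\mu(2-2\log2)\ge\log(1/\alpha)$. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

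Condition on all $(\X_i,\U_i,Y_i)$. With no effect, the doses are independent with densities $f(\cdot\mid\X_i,\U_i)$. Apply Lemma~\ref{lem:vc} to the points $(V_i,W_i,R_i)$ and the sets $A\times[0,\gamma]$, for $A\in\mathcal A$ and $\gamma\in[0,\infty]$. Half-planes have at most $(2n)^2$ traces on $2n$ points, and so do the thresholds. The class thus has at most $(2n)^{16}$ traces.

The expected count of $A\times[0,\gamma]$ is at most $\gamma M(A)$. The lemma holds for all $\gamma$ at once, so we may take $\gamma=\max_iR_i$. This gives $N(A)\le4M(A)\max_iR_i+u_n$ for all $A$, which is~\eqref{eq:cornfield}.

Under the CMSM, $\max_iR_i\le\Gamma$ almost surely. Moreover, the expected count of $A\times[0,\infty]$ is at least $M(A)/\Gamma$. The second inequality of the lemma then gives $\hat\Gamma^-\le\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:logconcave}}\label{app:logconcave}

Since $\hat\Gamma\ge1$, we may assume $\Gamma\ge96$. Put $\Gamma_1=\Gamma/6$ and $\Delta=\Delta(\Gamma_1)$. Theorem~\ref{thm:general}(a) gives $\Delta\ge1/(12m)$, so $n\Delta\ge(C/12)\log^4n$. Let $p_1,p_2$ be the marginals of $p$, so that $r=p/(p_1p_2)$. They are log-concave (Pr\'ekopa, 1973).

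\emph{Reduction to one cell.} Cut each axis at the quantiles of orders $2^{-j}$ and $1-2^{-j}$, for $1\le j\le\lceil\log_2n\rceil$. This produces $K=O(\log^2n)$ bounded rectangular cells. Their complement has mass at most $4/n$ under both $P$ and $\Pi$, so it contributes at most $8/n\le\Delta/2$ to $\Delta$. Hence some cell $D$ satisfies
\begin{equation}\label{eq:cell}
P(D\cap\{r>\Gamma_1\})\ge\frac{\Delta}{4K}\qquad\text{or}\qquad
\frac{\Pi(D\cap\{r<\Gamma_1^{-1}\})}{\Gamma_1}\ge\frac{\Delta}{4K}.
\end{equation}
If $F_1$ is the distribution function of $p_1$, then $p_1\circ F_1^{-1}$ is concave on $(0,1)$, because its derivative is $(\log p_1)'\circ F_1^{-1}$. A positive concave function on $(0,1)$ varies by at most a factor $2$ on $[s,2s]\subset(0,1/2]$, and likewise on the reflected interval. The same applies to $p_2$. So there is $\pi_0>0$ with $\pi_0\le p_1p_2\le4\pi_0$ on $D$. Below, $|\cdot|$ denotes area.

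\emph{First case of~\eqref{eq:cell}.} The set $H=D\cap\{p>\Gamma_1\pi_0\}$ is convex and contains $D\cap\{r>\Gamma_1\}$. It lies in a triangle of area at most $4|H|$: take a largest triangle in its closure, and draw through each vertex the parallel to the opposite side. Let $A\in\mathcal A$ be the intersection of this outer triangle with $D$. Then
\[
\Pi(A)\le16\pi_0|H|\le16P(A)/\Gamma_1,\qquad nP(A)\ge n\Delta/(4K)\ge4u_n
\]
for $C$ large. Lemma~\ref{lem:detect}(i) applies with $\Gamma_1/16$.

\emph{Second case of~\eqref{eq:cell}.} The set $H=D\cap\{p<4\pi_0/\Gamma_1\}$ contains $D\cap\{r<\Gamma_1^{-1}\}$, and $D\setminus H$ is convex. A convex set that meets all four open quadrants at a point contains that point. So for each $z\in H$, the open rectangle between $z$ and some corner of $D$ lies in $H$.

The points that span, with some corner, a rectangle of area at most $s|D|$ form a set of area at most $4s(1+\log(1/s))|D|$. This elementary integral is the estimate for the wet part of a square (B\'ar\'any and Larman, 1988). Since $\pi_0|D|\le1$, we have $|H|/|D|\ge\Pi(H)/4\ge1/n$ for $C$ large. Choose $s=|H|/(C_1|D|\log n)$, with $C_1$ a large universal constant. The exceptional set then has area less than $|H|$.

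Hence $H$ contains a rectangle $A$ with $|A|\ge|H|/(C_1\log n)$. It satisfies
\[
P(A)\le\frac{4\Pi(A)}{\Gamma_1},\qquad
\frac{4n\Pi(A)}{\Gamma_1}\ge\frac{n\Pi(H)}{\Gamma_1C_1\log n}\ge\frac{n\Delta}{4KC_1\log n}\ge4u_n
\]
for $C$ large. Lemma~\ref{lem:detect}(ii) applies with $\Gamma_1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

By its definition, $g$ is positively homogeneous. Integrate $q$ over $s$ times a small ball around $z$ and compare with the Laplace tails of the marginals. This gives $g(z)\ge\max(|z_1|,|z_2|)$. So $\{g=1\}$ is compact and $\kappa\le1$. The function $\iota(z)=\|z\|-g(z)$ satisfies $|\iota|\le\kappa g$.

Put $L=\log n$. In Laplace coordinates, uniformly for $z$ in a compact set,
\[
q(Lz)=n^{-g(z)+o(1)},\qquad r(Lz)=n^{\iota(z)+o(1)},
\]
and the density of $\Pi$ at $Lz$ is $n^{-\|z\|}/4$. Let $a=1$ for parts (a)--(c), and $a=1-\lambda$ for part (d).

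\emph{Upper bounds.} Let $\Gamma=n^{a\kappa+\varepsilon}$. The complement of $[-2L,2L]^2$ has mass at most $2n^{-2}$ under both $P$ and $\Pi$. Consider a point $Lz$ of this square at which $r\notin[\Gamma^{-1},\Gamma]$. For large $n$ we have $\kappa g(z)\ge|\iota(z)|\ge a\kappa+\varepsilon/2$. This is impossible if $\kappa=0$, and otherwise it implies
\[
g(z)\ge a+\varepsilon/2,\qquad \|z\|\ge(1-\kappa)g(z)\ge(1-\kappa)a .
\]
The square has area $16L^2$. Therefore
\[
P\bigl(r\notin[\Gamma^{-1},\Gamma]\bigr)=o(n^{-a}),\qquad
\Delta(\Gamma)\le P(r>\Gamma)+\Pi(r<\Gamma^{-1})/\Gamma=o(n^{-a}).
\]
For $a=1$, the first estimate gives the upper bound in (c). By the second, the law $Q\in\Nul(6\Gamma)$ of Theorem~\ref{thm:general}(a) satisfies $\mathrm{TV}(P^n,Q^n)\to0$. This gives the upper bound in (a) and, with Theorem~\ref{thm:valid}, the one in (b).

For (d), note that $P$ and $Q$ share their $(\X,T)$ marginal. We can thus couple two samples so that they differ only in their outcomes, at $o(n^\lambda)$ units in expectation. With probability tending to one, the $P$-sample is an admissible alteration of the $Q$-sample. The power at $6\Gamma$ is therefore at most $\alpha+o(1)$.

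\emph{Lower bounds.} These are trivial if $\kappa=0$. Otherwise, let $z_*$ attain the maximum defining $\kappa$, let $0<\varepsilon<a\kappa/2$, and put $z_0=(a-\varepsilon)z_*$. Choose a small square $B$ around $z_0$ on which $g\le a-\varepsilon/2$ and $|\iota-\iota(z_0)|\le\varepsilon/2$. The event $\{Z\in LB\}$ is a rectangle $A=I\times J$ in the coordinates $(V,W)$.

Put $\Gamma=n^{a\kappa-2\varepsilon}$. For large $n$, we have $r\ge\Gamma$ on $A$ if $\|z_*\|>1$, and $r\le\Gamma^{-1}$ on $A$ if $\|z_*\|<1$. In both cases,
\begin{equation}\label{eq:count}
nP(A)\ge n^{1-a+\varepsilon/2-o(1)}.
\end{equation}
So $A$ contains an observation with probability tending to one, which completes (c). Condition (i) of Lemma~\ref{lem:detect} holds in the first case. Condition (ii) holds in the second, because there $\Pi(A)/\Gamma\ge P(A)$. The term for $A$ is thus at least $\Gamma/\log n$ with probability tending to one. This completes (b). It also completes (a), since by Theorem~\ref{thm:valid} rejecting when $\hat\Gamma>\Gamma'$ is valid at $\Gamma'$ for large $n$.

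For (d), note that $M(A)=P(V\in I)\,N(\R\times J)$. Altering $n^\lambda$ outcomes changes each of $N(A)$ and $N(\R\times J)$ by at most $n^\lambda$. Move both counts by $n^\lambda$ in the direction that decreases the term for $A$. The result is at most the value of $\hat\Gamma$ on the unaltered sample, so it defines a valid test. Under $P$, both counts are of larger order than $n^\lambda$ by~\eqref{eq:count}. The correction therefore changes the term by a factor $1+o_P(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\emph{Validity.} Take a law in $\Nul(\Gamma)$ and condition on the covariates and outcomes. The terms $\ell_i$ of $S$ are independent. They satisfy $\Pr(\ell_i>s)\le m_i((s,\infty))$ for $s\ge0$, and $\Pr(\ell_i\le s)\ge m_i((-\infty,s])$ for $s<0$. When all $|m_i|\le1$, the sum $S$ is thus stochastically smaller than $S^*$. The rejection probability is nondecreasing in $S$, and its mean is $\alpha$ when $S$ has the law of $S^*$. So the test is valid.

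For the rest of the proof, standardize the scores, assume $\rho>0$ by symmetry, and write $\Gamma=\Gamma_n$. Let $\bar r=re^{-\ell}$ be $r$ clipped to $[\Gamma^{-1},\Gamma]$. Let $\bar P=\bar r\cdot\Pi$, which is a finite measure.

\emph{Step 1: intensities.} Under $P$, the variables $G_\pm=(V\pm W)/\sqrt{2(1\pm\rho)}$ are independent standard normal, and
\[
\log r=-\tfrac12\log(1-\rho^2)+\rho\,(G_+^2-G_-^2)/2 .
\]
This representation is classical; see Huffmann and Mittelbach (2022). The variable $(G_+^2-G_-^2)/2$ is a product of two independent standard normal variables. Its density is $k(x)=\pi^{-1}\int_0^\infty e^{-|x|\cosh t}\,dt$. On $(0,\infty)$, the function $e^xk(x)$ decreases, and it is equivalent to $(2\pi x)^{-1/2}$ at infinity.

It follows that $n$ times the density of $\ell$ at $s\ne0$ converges to the density of $\nu_1$, and is uniformly $O(e^{-|s|/\rho})$. As $\rho<1$, dominated convergence gives, in total variation,
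\begin{equation}\label{eq:intensity}
nP(\ell\in\cdot\,,\ \ell\ne0)\to\nu_1,\qquad n\bar P(\ell\in\cdot\,,\ \ell\ne0)\to\nu_0 .
\end{equation}
By Le Cam's bound, $S$ converges in total variation to $S_1\sim\mathrm{CP}(\nu_1)$.

\emph{Step 2: a uniform conditional estimate.} Let $B=[-\sqrt{2\log n},\sqrt{2\log n}]$, so that $P(W\notin B)=o(1/n)$. Given $W=w\in B$, write $V=\rho w+\sqrt{1-\rho^2}\,G$ with $G$ standard normal. Then
\[
|V|\le\rho\sqrt{2\log n}+|G|,\qquad \log r=-\tfrac12\log(1-\rho^2)+(V^2-G^2)/2 .
\]
Since $\rho^2<\rho<1$ and $\log\Gamma\sim\rho\log n$, we obtain
\begin{equation}\label{eq:diffuse}
\sup_{w\in B}P\bigl(r>\Gamma\text{ or }V\notin B\mid W=w\bigr)\to0 .
\end{equation}
The same holds with $V$ and $W$ exchanged.

\emph{Step 3: power of the clipped test.} We have $|m_i|\le P(r>\Gamma\mid W_i)+\Gamma^{-1}\le2$. By~\eqref{eq:diffuse}, $|m_i|$ is uniformly $o(1)$ when $W_i\in B$. For any interval $J$, the sum $\sum_im_i(J)\one_B(W_i)$ therefore has variance $o(1)$, and by~\eqref{eq:intensity} its mean tends to $\nu_0(J)$. All $W_i$ lie in $B$ with probability tending to one. Since $\nu_0$ has no atoms, the distribution function of $\sum_im_i$ converges uniformly, in probability, to that of $\nu_0$. Also $\sum_i|m_i|^2\to0$ in probability.

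Now use Le Cam's bound and the series $\mathrm{CP}(\nu)=e^{-|\nu|}\sum_j\nu^{*j}/j!$. They show that the conditional distribution function of $S^*$ converges uniformly, in probability, to that of $S_0\sim\mathrm{CP}(\nu_0)$. The randomized $p$-value is thus $p_0(S,\upsilon)+o_P(1)$, where
\[
p_0(s,\upsilon)=\Pr(S_0>s)+\upsilon\Pr(S_0=s).
\]
The variable $p_0(S_0,\upsilon)$ is uniform, and the law of $S_1$ is absolutely continuous with respect to that of $S_0$. So $p_0(S_1,\upsilon)$ has no atom, and the power tends to $\Pr(p_0(S_1,\upsilon)\le\alpha)$. The log likelihood ratio of the two Poisson processes is the sum of the points plus $|\nu_0|-|\nu_1|$. This limit is therefore $\Pow_\infty(c)$.

\emph{Step 4: a least favorable law.} Let $\varphi$ be the standard normal density, and put $D(v)=\int_B\bar r(v,w)\varphi(w)\,dw$. Since $r\one_{\{r\le\Gamma\}}\le\bar r\le r+\Gamma^{-1}$, estimate~\eqref{eq:diffuse} gives $D\to1$ uniformly on $B$.

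Define $Q$ as follows. The pair $(V,W)$ is independent of $\X$, and $V$ is standard normal, so the GPS is $f$. Given $V=v\in B$, the score $W$ has density $\bar r(v,w)\varphi(w)\one_B(w)/D(v)$. Given $V\notin B$, it is standard normal conditioned on $B$. By the symmetry of $\bar r$, the marginal density of $W$ under $Q$ is $(1+o(1))\varphi$, uniformly on $B$. Hence $Q\in\Nul((1+o(1))\Gamma)$.

With $P$-probability tending to one, all scores lie in $B$, and then
\[
\Lambda_n:=\frac{dQ^n}{dP^n}=e^{-S}\prod_{i=1}^nD(V_i)^{-1}.
\]
Put $d=(D-1)\one_B$. By~\eqref{eq:intensity}, $n\E|d(V)|\le n\int|\bar r-r|\,d\Pi+o(1)=O(1)$. Since $\sup|d|\to0$, we get $n\E\,d(V)^2\to0$. The complement of $B^2$ has $\bar P$-mass $o(1/n)$, so
\[
n\E\,d(V)=n\bar P(\ell\ne0)-nP(\ell\ne0)+o(1)\to|\nu_0|-|\nu_1| .
\]
Thus $\sum_i\log(1+d(V_i))\to|\nu_0|-|\nu_1|$ in probability. It follows that $\Lambda_n$ converges in law to $\Lambda=\exp(-S_1-|\nu_0|+|\nu_1|)$, which is the likelihood ratio of the Poisson problem.

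Let $\psi$ be any test of level $\alpha$ under $Q^n$. For every $\tau\ge0$,
\[
\E_P\psi\le\tau\alpha+\E_P(1-\tau\Lambda_n)_+\to\tau\alpha+\E(1-\tau\Lambda)_+ .
\]
By the Neyman--Pearson lemma, the infimum of the limit over $\tau$ is $\Pow_\infty(c)$. Now run this construction with any $c'<c$. The resulting $Q$ lies in $\Nul(\Gamma_n)$ for large $n$, so $\limsup_n\Pow_n(\Gamma_n)\le\Pow_\infty(c')$. Both Poisson laws are continuous in $c$ in total variation, and we may let $c'\uparrow c$.

Finally, $\nu_0$ and $\nu_1$ are two distinct fixed measures multiplied by $c^{-1/\rho}$. So $\Pow_\infty(c)$ tends to $1$ as $c\to0$ and to $\alpha$ as $c\to\infty$. This gives the order of $\Gamma_n^\star$. \qed

\subsection{Proof of Proposition~\ref{prop:estimated}}\label{app:estimated}

As $V$ is independent of $\X$, we have $M(I\times J)=\Pr(V\in I)\,N(\R\times J)$. By Lemma~\ref{lem:vc}, with probability at least $1-1/(2n)$, every interval $I$ satisfies $n\Pr(V\in I)\le4(N(I\times\R)+u_n)$. On $\mathcal E$, we also have
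\[
\hat N(I^-\times J^-)\le N(I\times J)\le\hat N(I^+\times J^+).
\]
On the intersection of these two events, $\tilde\Gamma\le\hat\Gamma^+$. Part (a) now follows from Theorem~\ref{thm:valid}, and the upper bound in (b) from Theorem~\ref{thm:shape}(b).

For the lower bound, standardize the scores and take $\rho>0$. Let $I=J=[x_n,\infty)$, where $x_n^2=(1+\rho)(1-\varepsilon)\log n$. On $\mathcal E$, the count in the numerator is at least the number of true pairs above $x_n+2\delta_n$ in both coordinates. The counts in the denominator are at most the numbers of true scores above $x_n-2\delta_n$. As $\delta_n=o(x_n)$, these binomial counts have means $n^{\varepsilon+o(1)}$ and $n^{1-(1+\rho)(1-\varepsilon)/2+o(1)}$, and they concentrate by~\eqref{eq:chernoff}. Hence $\tilde\Gamma\ge n^{\rho(1-\varepsilon)-o_P(1)}$ for every $\varepsilon\in(0,1)$. \qed

\subsection{Proof of Theorem~\ref{thm:line}}\label{app:line}

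Subtract $\eta(\X)$ from the outcome, standardize the scores, and take $\rho>0$. For a law of $Y$ on $[0,1]$ with sharp lower bound $\theta^-$, and for $0<y_0<y_1<1$, we have
\begin{align}
\Pr(Y\le y_0)\ge\Gamma^{-1}\ &\Longrightarrow\ \theta^-\le y_0+\Gamma^{-1},\label{eq:f1}\\
\theta^-\le y_0\ &\Longrightarrow\ \Pr(Y\le y_1)\ge(1-y_0/y_1)/\Gamma.\label{eq:f2}
\end{align}
For~\eqref{eq:f1}, use the weight $\omega=\Gamma^{-1}+(1-\Gamma^{-1})\one_{\{Y\le y_0\}}/\Pr(Y\le y_0)$. For~\eqref{eq:f2}, apply Markov's inequality to the reweighted law and use $\omega\le\Gamma$. Symmetric statements hold for $\theta^+$.

\emph{Upper bound.} Let $\Gamma=n^{\rho^2+\varepsilon}$ and $v_n=\sqrt{2(1-\rho^2)\log n}$. Given $V=v$ with $|v|\le v_n$, each of the events $\{W\le-1\}$ and $\{W\ge1\}$ has probability at least $n^{-\rho^2+o(1)}$, which exceeds $\Gamma^{-1}$ for large $n$. When $|V|>v_n$, replace $Y$ by $h(-1)$ with probability $\Gamma^{-1}$ and by $h(1)$ with probability $\Gamma^{-1}$. Call the resulting law $Q$.

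By~\eqref{eq:f1} and its symmetric form, for large $n$ the value $h(0)$ lies between the conditional bounds of $Q$ at every $(t,\x)$. So $Q\in\mathcal L(\Gamma)$. Moreover,
\[
\mathrm{TV}(P,Q)\le2P(|V|>v_n)/\Gamma=n^{-1-\varepsilon+o(1)} .
\]
Every valid test therefore has power at most $\alpha+o(1)$.

\emph{Lower bound without covariates.} Let $0<\varepsilon<\rho^2/2$, $\Gamma=n^{\rho^2-2\varepsilon}$ and $v_n'=\sqrt{2(1-\rho^2+\varepsilon)\log n}$. Consider the groups $\{V>v_n'\}$ and $\{V<-v_n'\}$. Reject if both contain at least $\Gamma\log n$ units, all outcomes in the first exceed $h(1)$, and all outcomes in the second are below $h(-1)$.

Take a law in $\mathcal L(\Gamma)$ whose constant is at most $h(0)$. By~\eqref{eq:f2}, given the doses, each unit has $Y\le h(1)$ with probability at least $c_h/\Gamma$, where $c_h=1-h(0)/h(1)>0$. The rejection probability is then at most $n^{-c_h}$. If the constant is at least $h(0)$, argue with the second group. So the test is valid for large $n$.

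Under $P$, both groups have size $n^{\rho^2-\varepsilon+o_P(1)}$. Conditioning on $W$, and writing $\Phi$ for the standard normal distribution function,
\[
P(V>v_n',\,W\le1)\le1-\Phi\!\left(\frac{v_n'-\rho}{\sqrt{1-\rho^2}}\right)=o(1/n).
\]
The same holds for the second group, so the power tends to one.

\emph{Restricted dose range.} Without covariates, $V$ is bounded between two fixed interior quantiles of the dose. On that range, the conditional probabilities of $\{W\le-1\}$ and $\{W\ge1\}$ are bounded away from zero. By~\eqref{eq:f1}, $P$ itself satisfies the null hypothesis for some fixed $\Gamma$. \qed

\subsection{Proof of Corollary~\ref{cor:ovb}}\label{app:ovb}

We have $W_\beta=(b-\beta)V+\xi$. So $(V,W_\beta)$ is normal, independent of $\X$, and has a correlation $\rho_\beta$ with
\[
\frac{\rho_\beta^2}{1-\rho_\beta^2}=\frac{(b-\beta)^2\sigma_V^2}{\sigma_\xi^2}.
\]
By Theorem~\ref{thm:shape}(b), $\max(1,\hat\Gamma^+_\beta)=n^{|\rho_\beta|+o_P(1)}$. This includes the case $\beta=b$, where $\kappa=0$. Hence $P(\beta\in\mathcal C_n)$ tends to one if $|\rho_\beta|<|\rho_0|$, and to zero if $|\rho_\beta|>|\rho_0|$. These are the two stated conditions. \qed

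\end{document}
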